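# A cube-root law for nuclear norm completion of citation networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Only the upper triangle of a citation matrix can be observed. Hayes and Rohe (2024) proposed to clip the $\ell$ least observed of its $n$ rows and columns and complete the rest, and noted that the theory of nuclear norm penalization does not cover this pattern. We determine the error of the nuclear norm penalized estimator, up to constants, for every $\ell\le n/2$. We assume fixed rank, bounded condition number, factors spread evenly over time, and a penalty at least twice the operator norm of the noise. If the ratio $\varepsilon$ of the penalty to the leading singular value is small, the relative Frobenius error has order $\min\{\varepsilon^{1/3},\varepsilon(n/\ell)^2\}$. The error in the singular subspaces has the same order when $\ell/n$ is small. For a network with bounded i.i.d. factors and average degree of order $d\ge\log n$, the unclipped estimator therefore converges at rate $d^{-1/6}$. It reaches the fully observed rate $d^{-1/2}$ only if a constant fraction of the documents is clipped. Under Gaussian noise of fixed variance, the Frobenius lower bound extends to every non-random penalty.

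## 1 Introduction

Imagine a corpus of $n$ documents listed from newest to oldest, together with a matrix recording which documents cite which. A document can only cite its predecessors, so the lower triangle of this matrix says nothing about how similar two documents are. To learn the topics of the corpus, it is natural to treat the lower triangle as missing and fit a low-rank matrix to the upper triangle.

Hayes and Rohe (2024) develop this idea in a method called `CitationImpute`. They first *clip* the network, discarding the outgoing citations of the $\ell$ oldest documents and the incoming citations of the $\ell$ newest. They then run a variant of nuclear norm penalized matrix completion. Their identification result needs very little clipping: in a balanced blockmodel, any $\ell\to\infty$ suffices. Their simulations use $\ell=n/10$ and show the same rate of convergence as an oracle that sees the whole matrix. They leave open both the choice of $\ell$ and the behavior of nuclear norm penalization on triangular data.

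We show that, for the nuclear norm penalized estimator, the oracle rate requires $\ell$ of order $n$. Table 1 gives the rates, each with matching upper and lower bounds. In a dense network, the unclipped estimator has error of order $n^{-1/6}$, and clipping $n^{5/6}$ documents does not change that order. The data allow much better: without clipping, a spectral estimator followed by regressions is within a logarithmic factor of the oracle rate.

| Clipping | Relative Frobenius error |
|---|---|
| $0\le\ell\lesssim nd^{-1/6}$ | $d^{-1/6}$ |
| $nd^{-1/6}\lesssim\ell\le n/2$ | $(n/\ell)^2d^{-1/2}$ |
| $\ell=n/10$ | $d^{-1/2}$ |

*Table 1. Order of the error of nuclear norm penalization in the model of Definition 2.1, where the average degree has order $d$. The penalty has order $\sqrt d$ and is at least twice the operator norm of the noise.*

These results concern the convex program solved by `softImpute` (Mazumder et al., 2010). `CitationImpute` uses `AdaptiveImpute` (Cho et al., 2019), which also caps the rank and adapts the shrinkage. Our bounds do not apply to that non-convex procedure.

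When entries are missing at random, nuclear norm penalization is rate optimal up to logarithms (Koltchinskii et al., 2011). For deterministic patterns, Foucart et al. (2021) bound a weighted error, and Chatterjee (2020) characterizes the patterns from which every bounded low-rank matrix can be recovered. The triangle is not one of these patterns.

The closest statistical work concerns panel data with staggered adoption, where the observed entries form a staircase. Athey et al. (2021) bound the error of nuclear norm penalization in that setting. Choi and Yuan (2023) point out that this bound need not vanish for square matrices, and they obtain sharper results by applying the penalty to submatrices with few missing entries. Bai and Ng (2021) and Yan and Wainwright (2024) analyze spectral methods, and the latter remark on the absence of optimality guarantees for the nuclear norm. Krahmer and Stöger (2021) show that nuclear norm methods can amplify adversarial noise under random sampling. Our lower bound needs no adversary: it holds for every signal and noise matrix satisfying our assumptions, including zero noise.

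Finally, the proofs borrow several ideas. Bounding a proximal estimator by the distance from the noise to a subgradient is standard (Oymak and Hassibi, 2016). Lemma A.1 is a finite-dimensional form of interpolation in nest algebras (Lance, 1969; Katsoulis et al., 1993), proved by a recursion familiar from systems theory (Dewilde and van der Veen, 1998). Proposition 4.4 uses the classical linear fractional maps of the matrix unit ball. The taper in Proposition 4.3 is suggested by the extremal case of Haagerup and de la Harpe (1992).

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the length of an interval. A *contraction* is a matrix with operator norm at most one. The map $P_\Omega$ zeroes the entries outside $\Omega$, and $P_\Omega^\perp$ zeroes those inside. For a matrix or vector $U$ with $N$ rows and an interval $J\subset(0,1]$, $U_J$ is obtained by zeroing every row $i$ with $i/N\notin J$. We write $X_n\asymp_P a_n$ if $X_n/a_n$ and its reciprocal are bounded in probability. The Appendix contains the proofs.

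## 2 Model

### 2.1 Chronological observation and clipping

Let $A$ be an $n\times n$ data matrix with signal $\mathcal A$, observed at the entries $i<j$. Fix $0\le\ell\le n/2$, delete the last $\ell$ rows and the first $\ell$ columns, and renumber. What remains is an $N\times N$ matrix, still called $A$, which is observed on

$$\Omega=\{(i,j): i<j+\ell\},\qquad N=n-\ell.$$

Put $\delta=\ell/N$. The target is the retained block $M$ of $\mathcal A$. We assume that it has rank $k$, with singular value decomposition $M=UDV^T$ and singular values $s_1\ge\dots\ge s_k>0$. The observed noise is $E=P_\Omega(A-M)$.

Our main theorem uses only one property of the singular vectors: each period of time should carry its proportional share of every factor. We measure departures from this by the *chronological imbalance*

$$\zeta=\sup_{0\le x\le1}\max\Big\{\big\|U_{(0,x]}^TU_{(0,x]}-xI\big\|,\ \big\|V_{(0,x]}^TV_{(0,x]}-xI\big\|\Big\}.$$

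### 2.2 Co-factor model

The imbalance is small when factors are i.i.d., as Hayes and Rohe assume.

**Definition 2.1.** In the *bounded co-factor model*, $\mathcal A=\rho ZBY^T$, where $B$ is a fixed invertible $k\times k$ matrix. The pairs of rows $(Z_i,Y_i)$ are i.i.d. from a fixed bounded distribution, and $Z_i$ and $Y_i$ each have a nonsingular second moment matrix. The entries of $\mathcal A$ lie in $[0,1/2]$. Given the factors, the observed $A_{ij}$ are independent Bernoulli variables with these means. The degree parameter $d=n\rho$ satisfies $\log n\le d\le n$.

**Proposition 2.2.** *In the bounded co-factor model, for any sequence $\ell\le n/2$,*

$$s_1\asymp_P d,\qquad s_k\asymp_P d,\qquad \|E\|\asymp_P\sqrt d,\qquad \zeta=O_P(n^{-1/2}).$$

## 3 Nuclear norm estimation

### 3.1 The estimator

For $\lambda>0$, let $\widehat M$ be any minimizer of

$$\tfrac12\|P_\Omega(A-X)\|_F^2+\lambda\|X\|_*.$$

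Write $\Delta=\widehat M-M$, and let $\widehat U,\widehat V$ hold the leading $k$ singular vectors of $\widehat M$. We consider three losses:

$$\mathcal L_{\rm matrix}=\frac{\|\Delta\|_F}{\|M\|_F},\qquad \mathcal L_{\rm observed}=\frac{\|P_\Omega\Delta\|_F}{\|M\|_F},$$

$$\mathcal L_{\rm subspace}=\|(I-UU^T)\widehat U\|_F+\|(I-VV^T)\widehat V\|_F.$$

The last is the $\sin\Theta$ loss reported in the simulations of Hayes and Rohe.

### 3.2 The rate of convergence

Our main result is deterministic.

**Theorem 3.1.** *For every $k$ and $\kappa\ge1$ there are positive constants $c,C,\varepsilon_0,\delta_0$ with the following property. Put $\varepsilon=\lambda/s_1$ and $h=\delta+\varepsilon^{1/3}$. Suppose that*

$$s_1/s_k\le\kappa,\qquad \zeta\le\kappa\varepsilon,\qquad \varepsilon\le\varepsilon_0,\qquad \lambda\ge2\|E\|.$$

*Then every minimizer $\widehat M$ satisfies*

$$c\,\frac{\varepsilon}{h^2}\le\mathcal L_{\rm matrix}\le C\,\frac{\varepsilon}{h^2},\qquad c\,\frac{\varepsilon}{\sqrt h}\le\mathcal L_{\rm observed}\le C\,\frac{\varepsilon}{\sqrt h}.$$

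*Moreover, $\mathcal L_{\rm subspace}\le C\varepsilon/h^2$. If $\delta\le\delta_0$, then also $\mathcal L_{\rm subspace}\ge c\varepsilon/h^2$.*

**Example.** Let $M$ be the matrix of ones, so that $\zeta=1/N$. Take $E=0$ and $1/N\le\varepsilon\le\varepsilon_0$. If every entry were observed, the estimator would be $(1-\varepsilon)M$ and its singular vectors would be exact. On the unclipped triangle, the singular vectors have error of order $\varepsilon^{1/3}$. The error on the observed entries has order only $\varepsilon^{5/6}$, so it greatly understates the error in the embedding.

**Corollary 3.2.** *In the bounded co-factor model, suppose that $\lambda\ge2\|E\|$ with probability tending to one and that $\lambda=O_P(\sqrt d)$. Then, for any sequence $0\le\ell\le n/2$,*

$$\mathcal L_{\rm matrix}\asymp_P\min\big\{d^{-1/6},\ (n/\ell)^2d^{-1/2}\big\}.$$

*If $\ell=o(n)$, the same holds for $\mathcal L_{\rm subspace}$. The lower bound on $\mathcal L_{\rm matrix}$ holds for every choice of $\lambda\ge2\|E\|$, including data-dependent choices.*

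### 3.3 Smaller penalties

The condition $\lambda\ge2\|E\|$ is customary, but one might hope to avoid the slow rate with a smaller penalty. For Gaussian noise we rule this out.

**Theorem 3.3.** *Let $\mathcal A=ZBY^T$, with $B$ and the bounded i.i.d. factors as in Definition 2.1. Let the observed noise entries be i.i.d. $\mathcal N(0,\sigma^2)$, independent of the factors, with $\sigma>0$ fixed. For every $\alpha>0$ there is $c>0$ such that, for all large $n$, every $\ell\le n/2$ and every non-random $\lambda>0$,*

$$\mathbb P\Big(\mathcal L_{\rm matrix}\ge c\min\big\{n^{-1/6},\ n^{3/2}/\ell^2\big\}\Big)\ge1-\alpha.$$

By Theorem 3.1, the penalty $\lambda=6\sigma\sqrt N$ attains this order.

### 3.4 Comparison with spectral estimation

To confirm that the slow rate is caused by the estimator, we record a benchmark in the style of Bai and Ng (2021) and Yan and Wainwright (2024). Take $\ell=0$ and $n_1=\lfloor n/2\rfloor$. Let $A^\circ$ be the fully observed block with rows $i\le n_1$ and columns $j>n_1$. Construct $\widehat\Phi,\widehat\Psi\in\mathbb R^{n\times k}$ as follows.

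1. Fill the rows $i\le n_1$ of $\widehat\Phi$ with the leading $k$ left singular vectors of $A^\circ$. Multiply these vectors by $(A^\circ)^T$ to obtain the rows $j>n_1$ of $\widehat\Psi$.
2. For $i>n_1$, obtain $\widehat\Phi_i$ by regressing $(A_{ij})_{j>i}$ on $(\widehat\Psi_j)_{j>i}$. For $j\le n_1$, obtain $\widehat\Psi_j$ by regressing $(A_{ij})_{i<j}$ on $(\widehat\Phi_i)_{i<j}$.
3. If a regression has fewer than $t_0=n\log(d)/d$ observations, set its coefficients to zero.

**Proposition 3.4.** *In the bounded co-factor model with $\ell=0$,*

$$\|\widehat\Phi\widehat\Psi^T-M\|_F\big/\|M\|_F=O_P\big(\sqrt{\log(d)/d}\big).$$

## 4 Analysis of the residual

This section states the four ingredients of Theorem 3.1. Rescale so that $s_1=1$ and $\lambda=\varepsilon$, and abbreviate $\eta=\mathcal L_{\rm subspace}$. The constants $c,C$ depend only on $k$ and $\kappa$ and may change between occurrences.

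### 4.1 A comparison inequality

Let $\mathscr C$ be the set of contractions supported on $\Omega$. The optimality conditions for $\widehat M$ say that the scaled residual satisfies

$$\widehat W:=P_\Omega(A-\widehat M)/\lambda\in\mathscr C,\qquad \langle\widehat W,\widehat M\rangle=\|\widehat M\|_*.$$

Let $\Gamma$ be the Frobenius projection of $E/\lambda$ onto $\mathscr C$, and put $H=E-\lambda\Gamma$. When $\lambda\ge2\|E\|$, we have

$$H=0,\qquad \|\Gamma\|\le\tfrac12,\qquad P_\Omega\Delta=\lambda(\Gamma-\widehat W).\tag{4.1}$$

For a contraction $W$, define $g(X,W)=\|X\|_*-\langle W,X\rangle\ge0$. This vanishes exactly when $W$ is a subgradient of the nuclear norm at $X$.

**Proposition 4.1.** *For every $\lambda>0$ and every contraction $W$,*

$$\langle P_\Omega^\perp W,\Delta\rangle+\frac\lambda2\|\widehat W-\Gamma\|_F^2\le g(M,W)-g(\widehat M,W)+\frac\lambda2\|W-\Gamma\|_F^2+\langle\Gamma-W,H\rangle.$$

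### 4.2 Where the cube root comes from

The residual $\widehat W$ maps the leading right singular vector of $\widehat M$ to the left one. Being nearly triangular, it can move mass in essentially one direction of time. If both vectors are evenly spread, it must therefore map each short period nearly onto itself.

To state this precisely, let $J$ be an interval with $|J|\ge4\zeta$, and put $\bar U_J=U_J(U_J^TU_J)^{-1/2}$. Define $\bar V_J$ in the same way. These matrices have orthonormal columns. Since $\|U_J^TU_J-|J|I\|\le2\zeta$,

$$\big\|U_J-|J|^{1/2}\bar U_J\big\|\le2\zeta|J|^{-1/2},\tag{4.2}$$

and likewise for $V$.

**Proposition 4.2.** *Suppose that $\widehat M\ne0$ and $m(\delta+\zeta+\eta)\le c$. Then $\|\bar U_J^T\widehat W\bar V_J\|\ge3/4$ for each of the $m$ intervals $J=((b-1)/m,b/m]$.*

Thus accurate singular vectors force the residual to be large in many directions. Part (a) of the next result shows that a triangular matrix needs far fewer directions to be an *approximate* subgradient at $M$.

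**Proposition 4.3.** *Let $\Gamma$ be any element of $\mathscr C$, and let $m\ge2$.*

*(a) If $\zeta m^3\le c$, there is $W\in\mathscr C$ with $\|W-\Gamma\|_F^2\le Cm$ and $\|I-U^TWV\|\le Cm^{-2}$.*

*(b) If $m\delta\ge2$ and $\zeta m\le1/4$, there is $W\in\mathscr C$ with $\|W-\Gamma\|_F^2\le Cm$ and $g(M,W)\le C\zeta^2m^2$.*

With the matrix from (a) and $H=0$, the right side of Proposition 4.1 is at most $C(m^{-2}+\varepsilon m)$. The best choice is $m\asymp\varepsilon^{-1/3}$, which gives $\|\widehat W-\Gamma\|_F^2\le C\varepsilon^{-1/3}$. Without clipping, Proposition 4.2 permits such a small value only if $\eta\ge c\varepsilon^{1/3}$.

### 4.3 Reaching the missing entries

For the upper bound, we need test matrices $W$ with a prescribed component outside $\Omega$.

**Proposition 4.4.** *Let $W\in\mathscr C$, let $Q$ be supported outside $\Omega$ with $\|Q\|_F\le1$, and let $0<\tau\le c$. There is a contraction $W^\tau$ such that*

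$$\|W^\tau-W-\tau(Q-WQ^TW)\|_F\le C\tau^2,\qquad \|P_\Omega^\perp W^\tau-\tau Q\|_F\le C\tau^2.$$

*Furthermore, define*

$$\begin{pmatrix}U'\\V'\end{pmatrix}=e^{-\tau\mathcal Q}\begin{pmatrix}U\\V\end{pmatrix},\qquad \mathcal Q=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}.$$

*Then $U'^TU'=V'^TV'$, and $WV'=U'$ implies $W^\tau V=U$.*

## 5 Discussion

Clipping was introduced to make co-factors identifiable. For nuclear norm penalization it also limits the bias of the penalty, and this second role demands far more clipping than the first. Under our assumptions, the default $\ell=n/10$ of Hayes and Rohe has the right order for the convex estimator, and every choice $\ell=o(n)$ loses the oracle rate.

Several questions remain. We have not treated unequal row and column clipping, growing rank, or Bernoulli noise with $\lambda<2\|E\|$. Our lower bound relies on the optimality conditions of the convex program, which need not hold for rank-constrained methods, so the rate of `CitationImpute` itself is still open. Hayes and Rohe also suggest weighted nuclear norms. Weights can break the balance between rows and columns that drives Proposition 4.2, and it would be useful to know whether some weighting attains the rate of Proposition 3.4.

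## Appendix A: Proofs

We use three elementary facts.

First, for a contraction $W$, put $q_W(u,v)=\frac12|u|^2+\frac12|v|^2-u^TWv$. This quadratic form lies between $0$ and $|u|^2+|v|^2$, so its square root is a seminorm. It satisfies

$$|u-Wv|^2\le2q_W(u,v),\qquad |v-W^Tu|^2\le2q_W(u,v).\tag{A.1}$$

If $X=\sum_it_iu_iv_i^T$ is a singular value decomposition, then $g(X,W)=\sum_it_iq_W(u_i,v_i)$. In particular, $\widehat W\hat v=\hat u$ for the leading singular pair $(\hat u,\hat v)$ of a nonzero $\widehat M$.

Second, when $s_1=1$ and $s_k\ge1/\kappa$, we have

$$\eta\le C\|\Delta\|.\tag{A.2}$$

Indeed, let $\widehat D$ hold the leading $k$ singular values of $\widehat M$. Then $(I-UU^T)\widehat U\widehat D=(I-UU^T)\Delta\widehat V$, and similarly for $V$. If $\|\Delta\|\le s_k/2$, then $\widehat D\succeq(s_k/2)I$ and (A.2) follows. Otherwise, use $\eta\le2\sqrt k$.

Third, multiplying on either side by an upper triangular matrix preserves support in $\Omega$.

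### A.1 Proof of Proposition 2.2

Restrict $Z$ and $Y$ to the retained documents. The matrices $Z^TZ/N$ and $Y^TY/N$ converge in probability to nonsingular limits, which gives the claims about $s_1$ and $s_k$.

The matrix $U$ equals $Z(Z^TZ)^{-1/2}$ times an orthogonal matrix. Hence

$$\big\|U_{(0,x]}^TU_{(0,x]}-xI\big\|\le\|(Z^TZ)^{-1}\|\,\big\|Z_{(0,x]}^TZ_{(0,x]}-xZ^TZ\big\|.$$

By Kolmogorov's maximal inequality, the right side is $O_P(N^{-1/2})$ uniformly in $x$. The same holds for $V$.

Theorem 5.2 of Lei and Rinaldo (2015) concerns a graph on $n$ vertices with independent edges whose probabilities are at most $d/n$, where $d\ge c\log n$. It states that the centered adjacency matrix has norm $O(\sqrt d)$ with probability tending to one. Applied to the bipartite graph of observed citations, it gives $\|E\|=O_P(\sqrt d)$.

Conversely, the top right quarter of $M$ is observed and has Frobenius norm of order $d$. Its entries lie in $[0,C\rho]$, so they sum to at least a constant times $nd$. With probability tending to one, there are therefore at least $cnd$ observed citations. Each contributes at least $1/4$ to $\|E\|_F^2$, and $\|E\|^2\ge\|E\|_F^2/N$. ∎

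### A.2 Proof of Proposition 4.1

Since $g(\widehat M,\widehat W)=0$ and $g(M,\widehat W)\ge0$,

$$\langle W-\widehat W,\Delta\rangle=g(M,W)-g(M,\widehat W)-g(\widehat M,W)\le g(M,W)-g(\widehat M,W).$$

Because $P_\Omega\Delta=E-\lambda\widehat W=\lambda(\Gamma-\widehat W)+H$, the left side equals

$$\langle P_\Omega^\perp W,\Delta\rangle+\lambda\langle W-\widehat W,\Gamma-\widehat W\rangle+\langle W-\widehat W,H\rangle.$$

The middle inner product is at least $\frac12\|\widehat W-\Gamma\|_F^2-\frac12\|W-\Gamma\|_F^2$. The projection inequality $\langle\widehat W-\Gamma,H\rangle\le0$ shows that the last term is at least $\langle W-\Gamma,H\rangle$. Rearranging gives the claim. ∎

### A.3 Proof of Proposition 4.2

Put $\omega=\delta+\zeta+\eta$, $a=U^T\hat u$ and $a'=V^T\hat v$. Then $|\hat u-Ua|\le\eta$ and $1-\eta^2\le|a|^2\le1$. It follows that, for every interval $J$,

$$\big||\hat u_J|^2-|J|\big|\le2\zeta+3\eta,$$

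and likewise for $\hat v$.

Fix $x\in[0,1]$ and let $x'=\min(x+\delta,1)$. Since $\widehat W$ is supported on $\Omega$, the vector $\widehat W\hat v_{(0,x]}$ vanishes on $(x',1]$. Therefore $\widehat W\hat v_{(x,1]}$ agrees with $\hat u$ on $(x',1]$. As $\widehat W$ is a contraction,

$$\big|\widehat W\hat v_{(x,1]}-\hat u_{(x',1]}\big|^2\le|\hat v_{(x,1]}|^2-|\hat u_{(x',1]}|^2\le C\omega.$$

Also $|\hat u_{(x,x']}|^2\le C\omega$, so $|\widehat W\hat v_{(x,1]}-\hat u_{(x,1]}|\le C\sqrt\omega$. Applying this at both endpoints of $J$ gives

$$|\widehat W\hat v_J-\hat u_J|\le C\sqrt\omega.$$

When $|J|=1/m$, (4.2) gives $|\hat u_J-m^{-1/2}\bar U_Ja|\le\eta+2\zeta\sqrt m\le C\sqrt\omega$, and likewise for $\hat v$. Hence

$$|\bar U_J^T\widehat W\bar V_Ja'-a|\le C\sqrt{m\omega}.$$

Since $|a'|\le1$ and $|a|^2\ge1-\eta^2$, the claim follows when $m\omega$ is small enough. ∎

### A.4 Proof of Proposition 4.3

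Both parts use the same construction, with different choices of blocks. Let $S$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere.

**Blocks for (a).** Partition $(0,1]$ into consecutive intervals $J_1,\dots,J_{m+2}$ of lengths $p_b^2$, where

$$p_b=\gamma\min(b,m+3-b).$$

The normalizing constant satisfies $\gamma\asymp m^{-3/2}$, so the hypothesis ensures $\gamma^2\ge4\zeta$. Set

$$\mathcal U=[\bar U_{J_1},\dots,\bar U_{J_m}],\quad \mathcal V=[\bar V_{J_3},\dots,\bar V_{J_{m+2}}],\quad L=2I-S-S^T,\quad S_1=S_2=S.$$

**Blocks for (b).** Take $J_b=((b-1)/m,b/m]$ and $p_b=m^{-1/2}$. Let $L$ be the path Laplacian, defined by $x^TLx=\sum_{b<m}(x_{b+1}-x_b)^2$. Set

$$\mathcal U=[\bar U_{J_1},\dots,\bar U_{J_m}],\quad \mathcal V=[\bar V_{J_1},\dots,\bar V_{J_m}],\quad S_1=S+e_1e_1^T,\quad S_2=S+e_me_m^T.$$

In both cases $\mathcal U$ and $\mathcal V$ have orthonormal columns, $L$ is tridiagonal, and

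$$0\preceq L\preceq4I,\qquad (I-S_1)(I-S_1)^T\preceq L,\qquad (I-S_2)^T(I-S_2)\preceq L.\tag{A.3}$$

When a matrix with $m$ rows multiplies $\mathcal U$ or $\mathcal V$, it stands for its Kronecker product with $I_k$.

**Construction.** By Cholesky factorization, there are upper triangular matrices $F_1,G_1$ with positive diagonals such that

$$F_1F_1^T=I-\tfrac34\mathcal U\mathcal U^T,\qquad G_1^TG_1=I-\tfrac34\mathcal V\mathcal V^T.$$

Put $T=I-L/4$, $F=(I-\mathcal US_1\mathcal U^T)F_1$ and $G=G_1(I-\mathcal VS_2\mathcal V^T)$. Define

$$W=\mathcal UT\mathcal V^T+F\Gamma G.\tag{A.4}$$

The first term will match the signal. The factors $F$ and $G$ damp $\Gamma$ in the directions used by that term.

**Operator norm.** By (A.3),

$$FF^T=I-\mathcal U\mathcal U^T+\tfrac14\mathcal U(I-S_1)(I-S_1)^T\mathcal U^T\preceq I-\mathcal UT\mathcal U^T.\tag{A.5}$$

Similarly $G^TG\preceq I-\mathcal VT\mathcal V^T$. Since $T\succeq0$, Cauchy–Schwarz gives

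$$u^TWv\le|T^{1/2}\mathcal U^Tu|\,|T^{1/2}\mathcal V^Tv|+|F^Tu|\,|Gv|\le|u||v|.$$

Thus $W$ is a contraction.

**Support.** In (a), the matrix $\mathcal UT\mathcal V^T$ is supported on blocks $J_a\times J_{b+2}$ with $a\le b+1$, so it is strictly upper triangular. The matrices $F$ and $G$ are upper triangular.

In (b), the blocks $J_a\times J_b$ with $a\le b+1$ lie in $\Omega$ because $2/m\le\delta$. The term $e_1e_1^T$ in $S_1$ changes only rows in $J_1$, and the term $e_me_m^T$ in $S_2$ changes only columns in $J_m$. These rows and columns are fully observed. The remaining parts of $F$ and $G$ are upper triangular. Hence $W\in\mathscr C$ in both cases.

**Distance from $\Gamma$.** The matrix $F_1$ is a triangular contraction with positive diagonal. Therefore

$$\|I-F_1\|_F^2\le2\operatorname{tr}(I-F_1)\le-2\log\det F_1=km\log4.\tag{A.6}$$

It follows that $\|I-F\|_F\le C\sqrt m$, and likewise for $G$. Consequently,

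$$\|W-\Gamma\|_F\le\|\mathcal UT\mathcal V^T\|_F+\|I-F\|_F+\|I-G\|_F\le C\sqrt m.$$

**Alignment with the signal.** Let $p=(p_1,\dots,p_m)^T$, $U_0=\mathcal Up$ and $V_0=\mathcal Vp$. By (A.5) and its analogue for $G$, both $\|F^TU_0\|^2$ and $\|GV_0\|^2$ are at most $p^TLp/4$. Hence

$$\big\||p|^2I-U_0^TWV_0\big\|\le p^TLp/2.\tag{A.7}$$

For a unit vector $a$, this gives $q_W(U_0a,V_0a)\le p^TLp/2$. The triangle inequality for $\sqrt{q_W}$ then yields

$$\sqrt{q_W(Ua,Va)}\le\sqrt{p^TLp}+\|U-U_0\|+\|V-V_0\|.\tag{A.8}$$

In (b), $Lp=0$, and (4.2) bounds each of the last two terms by $2\zeta m$. This proves (b).

In (a), $p^TLp\le Cm\gamma^2\le Cm^{-2}$. By (4.2),

$$\|V-V_0\|^2\le C\Big(p_1^2+p_2^2+\sum_{b\le m}(p_{b+2}-p_b)^2+\sum_{b\le m+2}\frac{\zeta^2}{p_b^2}\Big)\le Cm^{-2},$$

because the last sum is at most $C\zeta^2/\gamma^2\le C\gamma^2$. The same bound holds for $\|U-U_0\|^2$. Since $q_W(Ua,Va)=a^T(I-U^TWV)a$, (A.8) bounds the symmetric part of $I-U^TWV$ by $Cm^{-2}$.

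It remains to bound the skew part. By (A.1), $\|WV_0-U_0\|$ and $\|W^TU_0-V_0\|$ are at most $C/m$. Expanding around $(U_0,V_0)$ and using (A.7),

$$U^TWV=U^TU_0+V_0^TV-|p|^2I+O(m^{-2}).$$

The matrix $U^TU_0=\sum_{b\le m}p_b(U_{J_b}^TU_{J_b})^{1/2}$ is symmetric, and so is $V_0^TV$. The skew part is therefore $O(m^{-2})$, which proves (a). ∎

### A.5 Proof of Proposition 4.4

The symmetric matrix $\mathcal Q$ anticommutes with $\operatorname{diag}(I,-I)$. Thus $e^{\pm\tau\mathcal Q}$ preserves the quadratic form $|u|^2-|v|^2$, and in particular $U'^TU'=V'^TV'$. Write

$$e^{\tau\mathcal Q}\begin{pmatrix}W\\I\end{pmatrix}=\begin{pmatrix}X_1\\X_2\end{pmatrix}.$$

Then $X_1^TX_1-X_2^TX_2=W^TW-I\preceq0$. With remainders measured in Frobenius norm,

$$X_1=W+\tau Q+O(\tau^2),\qquad X_2=I+\tau Q^TW+O(\tau^2).$$

For small $\tau$, the matrix $W^\tau=X_1X_2^{-1}$ is therefore a contraction with the stated expansion. If $WV'=U'$, then $U=X_1V'$ and $V=X_2V'$, so $W^\tau V=U$.

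Finally, a term $W_{ij}Q_{i'j}W_{i'j'}$ in $(WQ^TW)_{ij'}$ can be nonzero only if

$$i<j+\ell\le i'<j'+\ell.$$

Thus $WQ^TW$ is supported on $\Omega$, which gives the bound on $P_\Omega^\perp W^\tau-\tau Q$. ∎

### A.6 Proof of Theorem 3.1

We need the following known interpolation result. We include a proof to obtain the rank bound.

**Lemma A.1.** *Partition the rows of $U',V'\in\mathbb R^{N\times k}$ into blocks $U'_1,\dots,U'_m$ and $V'_1,\dots,V'_m$, possibly empty. Suppose that*

$$\Lambda_b:=\sum_{a\ge b}\big(V_a'^TV_a'-U_a'^TU_a'\big)\succeq0\qquad\text{for all }b.$$

*Then some block upper triangular contraction $W$ of rank at most $km$ satisfies $WV'=U'$.*

*Proof.* Set $\Lambda_{m+1}=0$. The stacked matrices $(V_b';\Lambda_{b+1}^{1/2})$ and $(U_b';\Lambda_b^{1/2})$ have the same Gram matrix. Hence some partial isometry $\Theta_b$ maps the first to the second and has the same range as the second.

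Given $v=(v_1;\dots;v_m)$, set $\xi_{m+1}=0$ and recursively define $(u_b;\xi_b)=\Theta_b(v_b;\xi_{b+1})$. Let $W$ be the linear map $v\mapsto u$. Summing the inequalities $|u_b|^2+|\xi_b|^2\le|v_b|^2+|\xi_{b+1}|^2$ shows that $W$ is a contraction. Each $u_b$ depends only on $v_b,\dots,v_m$ and lies in the column space of $U_b'$. This gives the support and the rank bound. If $v=V'a$, induction gives $u_b=U_b'a$ and $\xi_b=\Lambda_b^{1/2}a$. ∎

We now prove the theorem. Rescale so that $s_1=1$, whence $1\le\|M\|_F\le\sqrt k$. Put $r=\varepsilon/h^2$ and note that $r\le\varepsilon^{1/3}\le h$.

Let $Q=P_\Omega^\perp\Delta/\|P_\Omega^\perp\Delta\|_F$, with $Q=0$ if the denominator vanishes. By (4.1) and Proposition 4.1, every contraction $W$ satisfies

$$\langle P_\Omega^\perp W,\Delta\rangle+\frac1{2\varepsilon}\|P_\Omega\Delta\|_F^2\le g(M,W)+\frac\varepsilon2\|W-\Gamma\|_F^2.\tag{A.9}$$

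**Upper bounds when $\delta\le\varepsilon^{1/3}$.** Choose $m\asymp\varepsilon^{-1/3}$, with a small enough constant that Proposition 4.3(a) applies. Its matrix $W$ satisfies $g(M,W)\le Cm^{-2}$. By (A.1), $\|WV-U\|$ and $\|W^TU-V\|$ are at most $C/m$. Hence

$$|\langle Q-WQ^TW,M\rangle|=|\langle Q,M-WM^TW\rangle|\le C/m.$$

Apply Proposition 4.4 with $\tau=1/m$, which is small when $\varepsilon_0$ is small. We obtain $g(M,W^\tau)\le Cm^{-2}$ and $\|W^\tau-\Gamma\|_F^2\le Cm$. Substituting $W^\tau$ in (A.9) gives

$$\frac1{2m}\|P_\Omega^\perp\Delta\|_F+\frac1{2\varepsilon}\|P_\Omega\Delta\|_F^2\le C(m^{-2}+\varepsilon m).$$

Therefore $\|P_\Omega^\perp\Delta\|_F\le C\varepsilon^{1/3}$ and $\|P_\Omega\Delta\|_F\le C\varepsilon^{5/6}$.

**Upper bounds when $\delta>\varepsilon^{1/3}$.** Take $m=\lceil2/\delta\rceil$, so that $\zeta m\le3\kappa\varepsilon^{2/3}$ is small. Apply Proposition 4.3(b) to $2\Gamma\in\mathscr C$. It gives $W_1\in\mathscr C$ with

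$$\|W_1-2\Gamma\|_F^2\le Cm,\qquad g(M,W_1)\le C\zeta^2m^2\le C\varepsilon m.$$

Let $\tau=c/m$, and define $U',V'$ as in Proposition 4.4. They are within $C\tau$ of $U,V$. With $J_b=((b-1)/m,b/m]$, partition $V'$ according to $J_1,\dots,J_m$. Partition $U'$ according to $J_1\cup J_2,J_3,\dots,J_m,\emptyset$. Block upper triangular matrices for these partitions are supported on $\Omega$.

We have $\Lambda_1=V'^TV'-U'^TU'=0$. For $b\ge2$ and small enough $c$,

$$\Lambda_b\succeq(1/m-2\zeta-C\tau)I\succeq0.$$

Lemma A.1 provides $W_2\in\mathscr C$ with $W_2V'=U'$ and $\|W_2\|_F^2\le km$. By Proposition 4.4, $W_2^\tau V=U$, so $g(M,W_2^\tau)=0$. Also $\|W_2^\tau\|_F^2\le Cm$. Substituting $W=(W_1+W_2^\tau)/2$ in (A.9) gives

$$\frac\tau4\|P_\Omega^\perp\Delta\|_F+\frac1{2\varepsilon}\|P_\Omega\Delta\|_F^2\le C\varepsilon m.$$

Therefore $\|P_\Omega^\perp\Delta\|_F\le C\varepsilon/\delta^2$ and $\|P_\Omega\Delta\|_F\le C\varepsilon/\sqrt\delta$.

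Together with (A.2), the two cases prove all the upper bounds. For small $\varepsilon_0$, they also give $1/2\le\|\widehat M\|\le2$.

**A refinement.** For the lower bounds we keep the term $g(\widehat M,W)$ in Proposition 4.1. We claim that if $\|\widehat M\|\le2$, the matrix $W$ of Proposition 4.3(a) satisfies

$$g(M,W)-g(\widehat M,W)\le C\Big(\frac\eta m+\frac{\|\Delta\|}{m^2}\Big).\tag{A.10}$$

Put $\Xi=I-U^TWV$, so that $\|\Xi\|\le Cm^{-2}$ and $g(M,W)=\langle\Xi,D\rangle$. Let $\widehat M_k=\sum_{i\le k}\hat s_i\hat u_i\hat v_i^T$ be the rank $k$ truncation of $\widehat M$. It satisfies $\|\widehat M_k-M\|\le2\|\Delta\|$. Write $a_i=U^T\hat u_i$ and $b_i=V^T\hat v_i$. Since $q_W(Ua,Vb)=\frac12|a-b|^2+a^T\Xi b$,

$$\sum_{i\le k}\hat s_i\,q_W(Ua_i,Vb_i)\ge\langle\Xi,U^T\widehat M_kV\rangle\ge g(M,W)-\frac{C\|\Delta\|}{m^2}.$$

Let $g_0$ be the positive part of the right side, so that $g_0\le Cm^{-2}$. Minkowski's inequality for the seminorm $\sqrt{q_W}$ gives

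$$\sqrt{g(\widehat M,W)}\ge\Big(\sum_{i\le k}\hat s_i\,q_W(\hat u_i,\hat v_i)\Big)^{1/2}\ge\sqrt{g_0}-\sqrt2\,\eta.$$

Hence $g(\widehat M,W)\ge g_0-2\sqrt{2g_0}\,\eta$, which proves (A.10).

**Lower bounds.** Suppose first that $h\le h_0$, for a small constant $h_0$ chosen below. The upper bounds give $\delta+\zeta+\eta\le Ch$. Thus Proposition 4.2 applies with $m_1=\lfloor c_1/h\rfloor$ intervals, for some constant $c_1>0$. The intervals are disjoint and $\|\Gamma\|\le1/2$, so

$$\|\widehat W-\Gamma\|_F^2\ge\sum_J\big\|\bar U_J^T(\widehat W-\Gamma)\bar V_J\big\|^2\ge\frac{m_1}{16}.\tag{A.11}$$

By (4.1), this proves the lower bound on $\mathcal L_{\rm observed}$.

Now let $m=\lfloor c_2/h\rfloor$. Since $\zeta m^3\le\kappa c_2^3$, Proposition 4.3(a) applies for small $c_2$. Substitute its matrix in Proposition 4.1, and use (A.10), (A.11) and $\|\Delta\|\le Cr$. This gives

$$\varepsilon m_1\le C\Big(\frac\eta m+\frac r{m^2}+\varepsilon m\Big),\tag{A.12}$$

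where $C$ does not depend on $c_2$.

Fix $c_2$ so small that the last term contributes at most a quarter of the left side. We have $r/m^2\le4\varepsilon/c_2^2$, whereas $\varepsilon m_1\ge c_1\varepsilon/(2h)$. Choose $h_0$ so small that $m,m_1\ge2$ and the middle term also contributes at most a quarter. Then

$$\eta\ge c\,\varepsilon m_1m\ge c\,r.$$

By (A.2), $\|\Delta\|_F\ge cr$ as well. Taking $\delta_0=h_0/2$ and $\varepsilon_0\le(h_0/2)^3$ gives the subspace claim.

If $h>h_0$, the two remaining lower bounds have order $\varepsilon$. Since $\widehat M\ne0$, we have $\|\widehat W\|=1$. Thus $\|\Delta\|_F\ge\|P_\Omega\Delta\|_F\ge\varepsilon\|\widehat W-\Gamma\|\ge\varepsilon/2$. ∎

### A.7 Proof of Corollary 3.2

By Proposition 2.2, $\varepsilon\asymp_Pd^{-1/2}$, and both $s_1/s_k$ and $\zeta/\varepsilon$ are bounded in probability. For large $\kappa$ and $n$, Theorem 3.1 therefore applies with probability arbitrarily close to one. This gives the stated rates.

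For the last assertion, note that $\varepsilon/(\delta+\varepsilon^{1/3})^2$ increases with $\varepsilon$. This handles all $\lambda\in[2\|E\|,\varepsilon_0s_1]$ simultaneously. For larger $\lambda$, either $\widehat M=0$ or $\|\widehat W\|=1$. In both cases $\|\Delta\|_F\ge\min(s_1,\lambda/2)\ge cs_1$. ∎

### A.8 Proof of Theorem 3.3

Constants may now depend on $\alpha$ and the model. Condition on factors for which $s_1\asymp s_k\asymp n$ and $\zeta\le Cn^{-1/2}$. As in Section A.1, this event has probability at least $1-\alpha/3$ for suitable constants. Standard Gaussian bounds give $\mathbb E\|E\|\le2\sigma\sqrt N$. With probability tending to one, they also give $\|E\|\le3\sigma\sqrt N$ and $\|E\|_F\ge\sigma N/2$.

If $\lambda\ge6\sigma\sqrt N$, the argument of Section A.7 applies. If $\lambda\le\sigma\sqrt N/4$, then

$$\|\Delta\|_F\ge\|E-\lambda\widehat W\|_F\ge\sigma N/2-\lambda\sqrt N\ge\sigma N/4,$$

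so the loss is bounded below by a constant.

In the remaining range, rescale so that $s_1=1$. Then $\lambda=\varepsilon\asymp n^{-1/2}$ and $\mathbb E\|E\|\le C\varepsilon$. We may assume that $\|\Delta\|_F\le r=\varepsilon/h^2$, since otherwise the claimed bound holds. Then $1/2\le\|\widehat M\|\le2$ and $\eta\le Cr=o(1)$.

For $h\le h_0$, we repeat the proof of the lower bound in Section A.6. Two steps need to be replaced, and both replacements use symmetry. If $D_1,D_2$ are diagonal sign matrices, then $D_1ED_2$ has the same law as $E$. The set $\mathscr C$ is invariant under this map, so $(\Gamma,H)$ becomes $(D_1\Gamma D_2,D_1HD_2)$. We may therefore average over independent uniform signs inside expectations.

*Replacing $\|\Gamma\|\le1/2$.* Each row of $V$ has squared norm at most $2\zeta$. For $|J|=1/m_1$, each row of $\bar V_J$ thus has squared norm at most $4\zeta m_1$. The rows of $\Gamma$ have norm at most one, so averaging over signs gives

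$$\mathbb E\|\bar U_J^T\Gamma\bar V_J\|_F^2=\mathbb E\sum_{i,j}|(\bar U_J)_{i\cdot}|^2\,\Gamma_{ij}^2\,|(\bar V_J)_{j\cdot}|^2\le4k\zeta m_1=o(1).$$

By Markov's inequality, with probability tending to one, at least half of the intervals satisfy $\|\bar U_J^T\Gamma\bar V_J\|\le1/2$. Then (A.11) holds with $32$ in place of $16$.

*Replacing $H=0$.* Let $W$ be the matrix (A.4) from part (a). Its components $\mathcal UT\mathcal V^T$, $F$ and $G$ do not depend on $E$. Since $W\in\mathscr C$, the projection inequality gives $\langle\Gamma-W,H\rangle\ge0$.

Let $F_\circ,G_\circ$ be the diagonal parts of $F,G$. They equal the diagonal parts of $F_1,G_1$ and have entries in $(0,1]$. Averaging over signs removes the first term of (A.4) and replaces $F,G$ by $F_\circ,G_\circ$. Hence

$$\mathbb E\langle\Gamma-W,H\rangle=\mathbb E\langle\Gamma-F_\circ\Gamma G_\circ,H\rangle\le\big(\operatorname{tr}(I-F_\circ)+\operatorname{tr}(I-G_\circ)\big)\,\mathbb E\|H\|\le C\varepsilon m.$$

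The last step uses (A.6) and $\|H\|\le\|E\|+\lambda$. With probability at least $1-\alpha/3$, the extra term in Proposition 4.1 is therefore at most $3C\varepsilon m/\alpha$.

Thus (A.12) holds with a constant that depends on $\alpha$ but not on $c_2$. Choosing $c_2$ and $h_0$ as before gives $\|\Delta\|_F\ge cr$.

For $h>h_0$, we have $r\le C\varepsilon$. Since $\|U^TEV\|=O_P(1/n)=o_P(\varepsilon)$, with probability tending to one,

$$\|\Delta\|_F\ge\big|\hat u^T(E-\lambda\widehat W)\hat v\big|\ge\varepsilon-\|U^TEV\|-2\eta\|E\|\ge\varepsilon/2.$$

Finally, $r\asymp\min\{n^{-1/6},n^{3/2}/\ell^2\}$. ∎

### A.9 Proof of Proposition 3.4

Divide $A$ and $M$ by $d$, and put $\varepsilon=d^{-1/2}$. The noise entries then have variance at most $C\varepsilon^2/n$. The following statements hold with probability tending to one.

The block $A^\circ$ has $k$ signal singular values of order one and noise of norm at most $C\varepsilon$. By the argument for (A.2), there is a factorization $M=\Phi\Psi^T$ such that the blocks computed in Step 1 are within $C\varepsilon$ of the corresponding blocks of $\Phi$ and $\Psi$. Here $\Phi=ZT_1/\sqrt n$ and $\Psi=YT_2/\sqrt n$, where $T_1,T_2$ and their inverses are bounded. In particular, all rows of $\Phi$ and $\Psi$ have norm at most $Cn^{-1/2}$.

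Since $t_0\to\infty$, the strong law of large numbers shows that, simultaneously for all $t\ge t_0$, the last $t$ rows of $\Psi$ have smallest singular value at least $c\sqrt{t/n}$. The same holds for $\widehat\Psi$ when $t_0\le t\le n-n_1$, because $\sqrt{t_0/n}=\varepsilon\sqrt{\log d}$.

Consider a row $i>n_1$ with $t=n-i\ge t_0$. Given the factors, its noise is independent of $A^\circ$. The error in the design contributes at most $C(n/t)\varepsilon^2|\Phi_i|^2$ to its mean squared regression error. The noise contributes at most $C(n/t)\varepsilon^2/n$. Hence

$$\mathbb E\big(|\widehat\Phi_i-\Phi_i|^2\mid Z,Y,A^\circ\big)\le C\varepsilon^2/t.$$

These bounds sum to at most $C\varepsilon^2\log d$. The rows set to zero contribute at most $Ct_0/n=C\varepsilon^2\log d$. Therefore $\|\widehat\Phi-\Phi\|_F=O_P(\varepsilon\sqrt{\log d})$. The same argument applies to $\widehat\Psi$, and the bound on the product follows. ∎
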